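# INITIAL VECTORS AND THE RATE OF CONVERGENCE OF THE BROWN–ROBINSON SCHEME

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An iteration scheme for solving an $r\times s$ matrix game is judged largely by what can be guaranteed in advance about its error after $n$ steps. For von Neumann's scheme [1] the guarantee is $O(n^{-1/2})$, with a constant depending only on the size of the matrix and a bound for its entries. For the simpler scheme of Brown [2] and Robinson [3], known as fictitious play, Shapiro [4] gave such an a priori estimate with the exponent $1/(r+s-2)$, and with the exponent $1/(m-1)$ for symmetric games of order $m$. He left open how far these could be improved.

Karlin [5] conjectured the exponent $1/2$. This is correct for certain special games [6], [7], but not in general. Daskalakis and Pan [8] refuted it by exploiting ties, Wang [9] refuted it without ties, and Abernethy, Lazarsfeld and Wibisono [10] obtained tie-free plays with error of order $n^{-1/k}$ for every $k\ge2$.

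These examples begin from an exactly prescribed state. The scheme of [4], however, contains two arbitrary initial vectors, and the obvious remedy is to choose them at random, once, and leave the iteration unaltered. This is the perturbation of Hannan [11] and of Kalai and Vempala [12]. Their analysis does not apply, because here the opponent's moves depend on the perturbation. We prove two results about this remedy.

(A) *It restores Karlin's exponent in almost every game.* Suppose each player has only one optimal strategy. If the initial components are drawn uniformly from an interval of length $C\sqrt n$, then with probability at least $1-\varepsilon$ the error after $n$ steps is at most $3C/\sqrt n$. The constant $C$ depends on the matrix and on $\varepsilon$.

(B) *In the symmetric form of the scheme it yields no a priori estimate with an exponent independent of the size.* For every $0<\delta<1$ there is an order $m=O(\delta^{-96})$ with the following property. Given a large $n$ and any distribution whatever of the initial vector, some symmetric game of order $m$ with entries in $[-1,1]$ has error above $n^{-\delta}$ after $n$ steps, with probability bounded away from zero. Ties are here broken by a fixed order.

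The main work is in (B). We construct games of bounded size in which the iteration itself removes an unknown perturbation as large as $n^{1-\delta}$, and then enters one of the slow plays of [10].

**2. The scheme, and two lemmas.** Let $A=(a_{ij})$ have rows $R_i$ and columns $C_j$, and put $a=\max|a_{ij}|$. Given $U(0)$ and $V(0)$, at time $t$ choose $i$ and $j$ with $U_i(t)=\max U(t)$ and $V_j(t)=\min V(t)$, and set

$$U(t+1)=U(t)+C_j,\qquad V(t+1)=V(t)+R_i .\tag{2.1}$$

Let the vectors $\tau(t)$ and $\sigma(t)$ count the rows and columns chosen before time $t$. The *error* is

$$e(t)=\frac{\max A\sigma(t)-\min A^{T}\tau(t)}{t}.$$

The strategies $\tau(t)/t$ and $\sigma(t)/t$ guarantee the value of the game to within $e(t)$. Put $\Delta(t)=\max U(t)-\min V(t)$. Then

$$t\,e(t)\ge \Delta(t)-\Delta(0),\tag{2.2}$$

and if all initial components lie in $[0,R]$,

$$t\,e(t)\le \Delta(t)-\Delta(0)+2R.\tag{2.3}$$

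The first lemma is well known; see [6].

**Lemma 2.1.** *We have $0\le\Delta(t+1)-\Delta(t)\le 2a$. The increment is zero unless two components of $U(t)$, or two of $V(t)$, differ by at most $2a$.*

Proof: We have $\max U(t+1)\ge U_i(t)+a_{ij}$ and $\min V(t+1)\le V_j(t)+a_{ij}$, with equality if $i$ and $j$ remain extremal. No component moves by more than $a$ in one step. ∎

The second lemma is a counterpart of the volume expansion found by Cheung and Piliouras [13] for smooth learning rules.

**Lemma 2.2.** *If $(U(0),V(0))$ has a probability density bounded by $b$, then so has $(U(t),V(t))$ for every $t$.*

Proof: Ties have probability zero. Away from ties, (2.1) is a translation on each of finitely many open sets, so it suffices to show that it is one-to-one there. Suppose that $(U,V)$ and $(U',V')$, with choices $i,j$ and $i',j'$, have the same image. Then $U-U'=C_{j'}-C_j$ and $V-V'=R_{i'}-R_i$, whence

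$$(U_i-U_{i'})+(U'_{i'}-U'_i)=a_{ij'}+a_{i'j}-a_{ij}-a_{i'j'}=(V_j-V_{j'})+(V'_{j'}-V'_j).$$

The left side is positive unless $i=i'$, when it vanishes. The right side is negative unless $j=j'$, when it vanishes. So the choices agree, and the two points coincide. ∎

**3. The rate of convergence from random initial vectors.** Let $Z$ be the polytope of all pairs $(Ay,A^Tx)$ with $x$ and $y$ optimal, and let $d$ be its dimension. We have $d=0$ when the optimal strategies are unique, as they are for almost every matrix. We also have $d=0$ when all rows and columns are essential, since every component then equals the value.

**Theorem 3.1.** *For each matrix $A$ there is a constant $C(A)$ such that, if the components of $U(0)$ and $V(0)$ are independent and uniform on $[0,R]$, then*

$$\Pr\{e(t)>3R/t\ \text{ for some } 1\le t\le n\}\le C(A)\,\frac{n}{R^2}\Big(1+\frac nR\Big)^{d}.\tag{3.1}$$

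Proof: Let $E_t$ be the event $\Delta(t)-\Delta(0)\le R$. By Lemma 2.1 these events decrease with $t$. By (2.3) it is therefore enough to bound the probability that $E_n$ fails.

On $E_t$ we have $e(t)\le 3R/t$. Thus $\tau(t)/t$ and $\sigma(t)/t$ satisfy the linear inequalities defining the optimal strategies to within $3R/t$. Hoffman's theorem [14] states that the distance from a point to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation. Hence on $E_t$ the point $(U(t),V(t))$ lies within distance $C_1R$ of $tZ$. Here and below the $C_i$ depend only on $A$.

This neighborhood of $tZ$ is covered by $C_2(1+t/R)^d$ cubes of side $R$. In each cube, the points at which two given coordinates differ by at most $2a$ have volume at most $4aR^{r+s-1}$. By Lemma 2.2 the density of $(U(t),V(t))$ is at most $R^{-(r+s)}$. Lemma 2.1 now gives, for $t<n$,

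$$\mathbf E\big[(\Delta(t+1)-\Delta(t))\,1_{E_t}\big]\le \frac{C_3}{R}\Big(1+\frac nR\Big)^d .$$

If $E_n$ fails, the sum of these $n$ nonnegative random variables exceeds $R$. Markov's inequality yields (3.1). ∎

When $d=0$, the choice $R=(C(A)n/\varepsilon)^{1/2}$ gives assertion (A). For an arbitrary game, taking $R$ to be a large multiple of $n^{(d+1)/(d+2)}$ gives $e(n)=O(n^{-1/(d+2)})$ with probability at least $1-\varepsilon$.

**4. Symmetric games.** For a skew-symmetric matrix $S=(s_{ij})$ we follow [4] in taking $V=-U$ and keeping a single sequence:

$$U_j(t+1)=U_j(t)+s_{ji},\qquad\text{where } U_i(t)=\max U(t).\tag{4.1}$$

Theorem 3.1 holds for (4.1), with $U(0)$ uniform on a cube of side $R$. The proof is the same, volumes being taken in the space of $U$ alone. We now show that its constant cannot be made uniform, even at the cost of a much smaller exponent.

**Theorem 4.1.** *For $0<\delta<1$ there is an integer $m=O(\delta^{-96})$ with the following property. Let $n$ be sufficiently large in terms of $\delta$, let $1\le R\le n^{1-\delta}$, and put $\Lambda=n^{\delta/1000}$. Then there is a skew-symmetric matrix of order $m$, with entries in $[-1,1]$, such that $e(n)>n^{-\delta}$ for every play of (4.1) which breaks ties by a fixed order, begins with strategy $1$, and satisfies*

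$$U_1(0)-U_i(0)\le R\quad\text{for all } i,\qquad U_1(0)-U_2(0)\ge R/\Lambda .\tag{4.2}$$

We call $U_i$ the *score* of $i$, $\max U$ the *top*, and $\max U-U_i$ the *depth* of $i$. The notation $i\xrightarrow{\,c\,}j$ means $s_{ji}=c=-s_{ij}$. Thus each play of $i$ raises $j$ by $c$, and each play of $j$ lowers $i$ by $c$. Playing a strategy does not change its own score. Hence the top rises only when play passes from some $i$ to some $j$, and then by at most $s_{ji}$.

We write $\|\cdot\|$ for the maximum norm. We say that $U$ is *$\rho$-near* $u$ if $\|U-\rho u-b\mathbf 1\|\le\rho$ for some number $b$, where $\mathbf 1$ is the vector of ones. The theorem rests on the following lemma, which reduces the uncertainty in the scores of an arbitrary game by a large factor $Q$.

**Lemma 4.1.** *Let $G$ be skew-symmetric of order $K$ with entries in $[-1,1]$, and let $u'$ be a $K$-vector with $\max u'=0$. Let $Q$ be sufficiently large in terms of $K$, and let*

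$$T\ge L\ge\max(Q^{36},\|u'\|/Q).$$

*Then there are a skew-symmetric matrix $S$ of order $12K+2$, with entries in $[-1,1]$ and with $G$ as a principal submatrix, and a vector $u$ with $\max u=0$ and $\|u\|\le L$, having the following property.*

*Let $\rho\ge1$, and let a tie-free play of $S$ start $\rho$-near $u$. Then at some time not exceeding $3\rho T$ the scores of the strategies of $G$ are $\rho'$-near $u'$, where $\rho'=(1+O(1/Q))\rho/Q$. During the next $\rho T/2$ steps only strategies of $G$ are played.*

The idea is to bring each strategy $g$ of $G$ to the top, which fixes its score. It is then played an unknown number of times, and this disturbs the scores already fixed. A rock-paper-scissors cycle undoes the disturbance a little in each round, and a near copy of one of its strategies stops the cycle after the right number of rounds. This cutting and restacking of the possible states was suggested by Katok's construction for Hamiltonian flows [15]. Chains of auxiliary strategies which take turns at the top are also used in [10], there for exactly known scores.

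Proof: Put $M=Q^2$, $\eta=M^{-4}$ and $\mu=M^{-12}$. Implied constants depend only on $K$, and $o(1)$ refers to $M\to\infty$.

Number the strategies of $G$ as $g=1,\dots,K$. For each $g$ introduce a group of eleven new strategies

$$p_1,\ p_2,\ p_3,\ q_1,\ q_2,\ q_3,\ w,\ \alpha,\ \beta,\ \beta',\ \gamma .$$

Add two further strategies $y$ and $z$. Let $p^+$ denote the $p_1$ of the next group, or $y$ if $g=K$. For each $g$ put

$$p_1\xrightarrow{M^{-5}}\beta\xrightarrow{M^{-10}}q_1\xrightarrow{M^{-5}}p_2\xrightarrow{M^{-5}}\beta'\xrightarrow{M^{-10}}q_2\xrightarrow{M^{-5}}p_3,$$

$$p_3\xrightarrow{M^{-5}}g\xrightarrow{M^{-2}}q_3\xrightarrow{M^{-1}}w\xrightarrow{M^{-1}}\alpha,$$

$$\alpha\xrightarrow{\eta}\beta\xrightarrow{\eta}\gamma\xrightarrow{\eta}\alpha,\qquad 
\alpha\xrightarrow{\eta(1+\mu)}\beta'\xrightarrow{\eta}\gamma,\qquad
\gamma\xrightarrow{\eta}g\xrightarrow{\eta}\beta,\qquad \beta'\xrightarrow{\eta}p^+,$$

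$$\alpha\xrightarrow{-\mu G_{fg}}f\quad(1\le f<g),\qquad y\xrightarrow{u'_g/(QL)}g,\qquad z\xrightarrow{M^3/T}g .$$

Finally put $i\xrightarrow{1}z$ for every new strategy $i\ne z$. All remaining entries outside $G$ are zero.

The component of $u$ for the first $p_1$ is $0$. The other components are as follows.

| strategy | component of $u$ |
|---|---|
| $q_1,q_2,q_3$ | $-4$ |
| $g$ | $-M^3$ |
| $w$ | $-M^4$ |
| $\alpha,\beta,\beta',\gamma,p^+$ | $-M^7$ |
| $p_2,p_3$ | $-M^{12}$ |
| $z$ | $-L$ |

Subtract a constant so that the first $p_1$ has score $0$. Then $|U_i(0)-\rho u_i|\le2\rho$ for all $i$, and play begins with this $p_1$.

We claim that play passes through stages $g=1,\dots,K$, where stage $g$ begins with its $p_1$ and ends when $p^+$ reaches the top, and that:

(i) stage $g$ uses only $g$ and its group, lasts $O(\rho M^{17})$ steps, and raises the top by $O(\rho/M)$;

(ii) it leaves $U_g=-\rho M^3+O(\rho/M)$;

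(iii) it moves the other strategies of $G$ by $O(\rho M^2)$ at all times, and its net effect on each $f<g$ is $O(\rho/M)$.

Assume this for the earlier stages. No strategy of stage $g$ raises a member of an earlier group. The $\alpha$ of later groups, and $y$, are moved by the plays of $g$, but there will be only $O(\rho M^2)$ of these. Apart from this and the effect of $\beta'$ on $p^+$, later groups are not moved. The strategy $z$ needs about $\rho L\ge\rho M^{18}$ steps to reach the top. The bound in (iii), which we verify as we go, keeps the other strategies of $G$ below the top. So we need only follow $g$, its group, and $p^+$.

*Step 1: aligning $\beta$ and $\beta'$.* First $p_1$ is played until $\beta$ reaches the top. Then $\beta$ is played $O(\rho M^{10})$ times, until $q_1$ reaches the top. This raises $\gamma$, and lowers $\alpha$ and $g$, by only $O(\rho M^6)$. Next $q_1$ is played $(\rho M^{12}+O(\rho))M^5$ times, until $p_2$ reaches the top. This lowers $\beta$ by $\rho M^7+O(\rho M^{-5})$.

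The strategies $p_2,\beta',q_2$ now follow in the same way. The run of $p_2$ lowers $q_1$ by $(1+o(1))\rho M^7$. The run of $\beta'$ raises $\gamma$ and $p^+$, and lowers $\alpha$, by $O(\rho M^6)$. The run of $q_2$ lowers $\beta'$ by $\rho M^7+O(\rho M^{-5})$.

The top has risen by $O(M^{-5})$ in this step. Hence, when $p_3$ reaches the top,

$$U_\beta-U_{\beta'}=O(\rho M^{-5}).$$

*Step 2: fixing the score of $g$.* The depth of $g$ lies between $\rho M^3/2$ and $O(\rho M^6)$. The run of $p_3$ brings $g$ to the top and lowers $q_2$ by at least $\rho M^3/2$. Then $g$ is played $\ell$ times, until $q_3$ reaches the top, where

$$2\rho M^2\le\ell=O(\rho M^2).$$

This changes the score of each strategy $f$ of $G$ by $G_{fg}\ell$, raises $\beta$ by $\eta\ell$, and lowers $\gamma$ by $\eta\ell$.

Next $q_3$ is played $(\rho M^4+O(\rho))M$ times, until $w$ reaches the top. This leaves $U_g=-\rho M^3+O(\rho/M)$. Finally $w$ brings $\alpha$ to the top. The top has risen by $O(1/M)$ in this step, and $\beta$, $\gamma$ and $p^+$ all have depth $(1+o(1))\rho M^7$.

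*Step 3: the cycle.* While only $\alpha,\beta,\gamma$ are played, they follow one another in runs in that cyclic order, and both $U_\alpha+U_\beta+U_\gamma$ and $U_g-U_\alpha$ are constant. Each round raises the top by at most $3\eta$. Hence, throughout the first $O(M^3)$ rounds, the first run has length $(1+o(1))\rho M^{11}$ and each later run has length $(2+o(1))\rho M^{11}$.

If $\alpha$ has been played $x$ times, then

$$U_\beta-U_{\beta'}=\eta(\ell-\mu x)+O(\rho M^{-5}),\tag{4.3}$$

where the error term is constant. This difference is initially positive, and it changes only while $\alpha$ is played. So $\beta'$ is not played until (4.3) has become negative. It then succeeds $\alpha$, in place of $\beta$, at the end of the current run.

Each complete run of $\alpha$ increases $\mu x$ by an amount of exact order $\rho/M$, and the final run by no more. Therefore $\beta'$ reaches the top after $O(M^3)$ rounds, and at that time

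$$\ell-\mu x=O(\rho/M).\tag{4.4}$$

No other strategy intervenes. The cycle lasts $O(\rho M^{14})$ steps, so it raises $q_1$ by $O(\rho M^4)$, which is less than its depth. The strategy $g$ stays at a fixed distance below $\alpha$. Each $f<g$ moves by $-G_{fg}\mu x=O(\rho M^2)$. Nothing else is raised, except $z$.

The cycle raises the top by $O(\eta M^3)=O(1/M)$, and it ends with $\alpha$ within $2\eta$ of the top. Since $U_g-U_\alpha$ is unchanged, (ii) holds. The net change in the score of $f<g$ is $G_{fg}(\ell-\mu x)$, so (4.4) gives (iii).

*Step 4: leaving the cycle.* Now $\alpha$ and $\beta$ both have depth $O(\rho)$, so $\gamma$ has depth $(2+o(1))\rho M^7$. Playing $\beta'$ leaves $\beta$ fixed below the top and lowers $\alpha$. It raises $\gamma$ and $p^+$ at the same rate, so $p^+$ arrives first, after $O(\rho M^{11})$ steps. Meanwhile $q_2$ rises by only $O(\rho M)$, which is less than its depth. No score of $G$ changes. This proves (i)–(iii).

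After stage $K$, every strategy of $G$ has score $-\rho M^3+O(\rho/M)$, and $y$ is at the top. Since $u'\le0$, playing $y$ raises only $z$. It is therefore played $\rho L+O(\rho M^{17})$ times. Write this number as $\rho'QL$, so that $\rho'=(1+O(1/M))\rho/Q$. We then have

$$U_g=-\rho M^3+\rho'u'_g+O(\rho/Q^2).$$

For large $Q$ these scores are $\rho'$-near $u'$.

Lastly, $z$ raises all strategies of $G$ equally, until one of them reaches the top. As $\max u'=0$, this takes $(1+o(1))\rho T$ steps, and the total time is at most $3\rho T$. The run of $z$ lowers every other new strategy by $(1+o(1))\rho T$, so none of them can return within $\rho T/2$ steps. The strategy $z$ is itself lowered by every strategy of $G$. ∎

Proof of Theorem 4.1: An arbitrarily small change of $U(0)$, favoring the strategies in their order of priority, removes all ties from the first $n$ steps without changing the moves. The estimates below have room for such a change, so we assume there are no ties. From here on, $o(1)$ refers to $n\to\infty$ with $\delta$ fixed.

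We use Theorem 1.1 of [10]. It states that for every integer $k\ge2$ there is a rational skew-symmetric matrix of order $(k+1)^2-5$ with a designated strategy such that, if play starts from the zero vector with that strategy, every later choice is unique and $e(t)$ is of exact order $t^{-1/k}$.

Take $k=\lceil2/\delta\rceil$, scale the entries into $[-1,1]$, and call the result $G^*$. Let $D$ be a common denominator of its entries. Nonzero score differences in this play are at least $1/D$. Hence the same moves result from any initial vector which has the designated strategy at the top and all depths below $1/D$. In $t$ steps the top then rises by at least $ct^{1-1/k}$, for all large $t$ and some $c>0$.

*The parameters.* Put $W=n^{\delta/10}$. Define $P_j^*$ by $P^*_jW=W^{(37/36)^j}$, and let $l$ be least with $P^*_{l-1}\ge n$. Then $l$ depends only on $\delta$, and $P_{l-1}^*\le n^2$. Choose $\theta$ with $(P^*_{l-1})^\theta=R\Lambda$, so that $\delta/2000\le\theta\le1$. Put

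$$P_j=(P_j^*)^\theta\quad(0\le j<l),\qquad Q_j=P_j/P_{j-1}\quad(1\le j<l),\qquad Q_l=\Lambda^2 .$$

Each $Q_j$ tends to infinity with $n$, uniformly in $R$, and $Q_j^{36}\le P_{j-1}W$ for $1\le j\le l$. For these $j$ put

$$L_j=P_{j-1}W,\qquad T_j=\frac{P_{j-1}T_0}{10^{j}W^2},\qquad\text{where}\quad T_0=\frac{n}{20R\Lambda^2}.$$

Since $R\le n^{1-\delta}$, we have $T_0\ge10^lW^3$ for large $n$. Hence $T_j\ge L_j$.

*The nested games.* Let $S^{(l)}=G^*$. Let $u^{(l)}$ be $0$ at the designated strategy and $-3$ elsewhere. For $j=l,l-1,\dots,1$ apply Lemma 4.1 to $S^{(j)}$ and $u^{(j)}$, with parameters $Q_j,L_j,T_j$, and call the results $S^{(j-1)}$ and $u^{(j-1)}$. This is permitted, because $\|u^{(j)}\|\le L_{j+1}=Q_jL_j$ for $j<l$.

We obtain $\|u^{(0)}\|\le W$. Each application multiplies the order by at most $13$, and $\log13/\log(37/36)<94$. So $S^{(0)}$ has order $O(k^213^l)=O(\delta^{-96})$.

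*The start.* We adjoin two strategies, numbered $1$ and $2$, which load the vector $u^{(0)}$. They replace the single opening strategy of [9]. With $\kappa=W^{-2}$, and for every strategy $i$ of $S^{(0)}$, put

$$1\xrightarrow{\kappa}2,\qquad i\xrightarrow{2\Lambda^2\kappa\,(2-u^{(0)}_i)}1,\qquad 2\xrightarrow{1/T_0}i .$$

For large $n$ these entries lie in $[0,1]$. This is the required matrix.

Normalize $U_1(0)=0$. Strategy $1$ raises only strategy $2$, so it is played $\Theta\le RW^2+1$ times, until $2$ reaches the top. Put $\rho_0=2\Lambda^2\kappa\Theta$. By (4.2),

$$2R\Lambda\le\rho_0\le3R\Lambda^2,\qquad U_i(\Theta)=\rho_0(u_i^{(0)}-2)+U_i(0).$$

As $|U_i(0)|\le R\le\rho_0$, the scores of $S^{(0)}$ are $\rho_0$-near $u^{(0)}$.

Strategy $2$ now raises these scores equally until one of them reaches the top. This takes between $2\rho_0T_0$ and $3\rho_0T_0$ steps, and lowers strategy $1$ by at least $2\kappa\rho_0T_0$. Each later play in $S^{(0)}$ lowers strategy $2$ and raises strategy $1$ by at most $\kappa W^2$. So the next $N=\rho_0T_0/W^2$ steps take place in $S^{(0)}$. They end before time $n$, since $\Theta+4\rho_0T_0\le(0.6+o(1))n$.

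*The descent.* Now use Lemma 4.1 for $j=1,\dots,l$ in turn. The $j$-th application starts with

$$\rho_{j-1}=(1+o(1))\rho_0/P_{j-1}\ge1 .$$

It concerns at most $\tfrac72\rho_{j-1}T_j=(\tfrac72+o(1))10^{-j}N$ steps. For $j=1$ this is less than $N$. For $j>1$ it is less than the $(5+o(1))10^{-j}N$ steps for which the preceding application confines play to $S^{(j-1)}$. Each application is therefore legitimate.

At the end the scores of $G^*$ are $\rho_l$-near $u^{(l)}$, with $\rho_l\le4/\Lambda$. The designated strategy is thus at the top, and all depths in $G^*$ are at most $5\rho_l<1/D$. Play then remains in $G^*$ for

$$\tfrac12\rho_{l-1}T_l\ge \frac{n}{30\cdot10^{l}\Lambda W^2}\ge n^{1-\delta/4}$$

steps. During these the top rises by at least $c\,n^{(1-\delta/4)(1-\delta/2)}>n^{1-\delta}$. The top never falls, so (2.2) gives $e(n)>n^{-\delta}$. ∎

**Corollary 4.1.** *Let $\delta$ and $m$ be as in Theorem 4.1, and let ties in (4.1) be broken by a fixed order. The games below are skew-symmetric with entries in $[-1,1]$.*

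*(a) There is $c(\delta)>0$ such that, for all large $n$ and every probability distribution of $U(0)$ in $m$-space, some game of order $m$ has $e(n)>n^{-\delta}$ with probability at least $c(\delta)$.*

*(b) Let $0<\varepsilon<1$. For all large $n$ and all $1\le R\le n^{1-\delta}$, some game of order $\lceil 2m/\varepsilon\rceil$ has $e(n)>n^{-\delta}$ with probability greater than $1-\varepsilon$, when the initial components are independent and uniform on $[0,R]$.*

Proof: Among identical copies of a strategy only one is ever played. So copies may be added freely.

(a) Classify $U(0)$ by the first strategy $i$ played, by a strategy $j\ne i$ of lowest score, and by the size of $\omega=U_i(0)-U_j(0)$. For the last we use the ranges $\omega<1/\Lambda$ and $\omega>n^{1-\delta}$, together with $O(1/\delta)$ intervals $[R/\Lambda,R]$, where $1\le R\le n^{1-\delta}$. The number of classes depends only on $\delta$, so one class has probability at least $c(\delta)$.

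If its range is one of the intervals, use Theorem 4.1 with $i,j$ in the roles of $1,2$. If $\omega<1/\Lambda$, use $G^*$ with $i$ as the designated strategy, padded with copies of $i$. If $\omega>n^{1-\delta}$, put $f\xrightarrow{1}j$ for all $f\ne j$ and let the other entries vanish. Then $i$ is played at least $n^{1-\delta}$ times, and $e(n)\ge2n^{-\delta}$.

(b) Pad the game of Theorem 4.1 with copies of strategy $1$. With probability at least $1-\varepsilon/2$, strategy $1$ or one of its copies has the highest initial score. Relative to the highest score, (4.2) fails with probability tending to zero. ∎

Thus any a priori estimate $\mathbf E\,e(n)\le C_m\,a\,n^{-\theta}$ for (4.1), with the initial vector chosen independently of the game, must have $\theta=O(m^{-1/96})$, whatever the constant $C_m$. Shapiro's exponent $1/(m-1)$ is attained with the zero vector.

Three questions are not settled here. The initial vectors of Theorem 3.1 grow with $n$, so Karlin's conjecture for almost every game from a fixed start remains open. The games of Theorem 4.1 depend on $n$, and we do not know whether the factor involving $d$ in (3.1) is needed for any single game. Finally, Theorem 4.1 concerns the symmetric form $V(0)=-U(0)$. We expect a similar construction to work for independent $U(0)$ and $V(0)$, but have not proved this.
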